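# Dominating Manipulations in Voting with Almost Complete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A manipulator who knows the other votes only as partial orders has a *dominating manipulation* if some vote is never worse for her than the truthful one and is sometimes better. Conitzer, Walsh and Xia showed that detecting such a vote is NP-hard for Borda, Copeland, maximin and voting trees when every vote has a constant number of unknown pairs. We determine how small the number $k$ of unknown pairs in the *whole profile* can be, when ties between alternatives are broken in a fixed order.

For Copeland, two pairs suffice: the problem is NP-complete when one vote has two unknown pairs and all other votes are known. With a single unknown pair, it is in P if a pairwise tie is worth $0$, $1/2$ or $1$, and NP-complete for every other rational value in $[0,1]$. For voting trees, it is in P for constant $k$ but W[1]-hard with parameter $k$. For Borda and maximin, it is in P when $k$ is logarithmic in the size of the election. Under the Exponential Time Hypothesis, these last two ranges are best possible.

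## 1 Introduction

With three or more alternatives, every onto and non-dictatorial voting rule can be manipulated (Gibbard 1973; Satterthwaite 1975). One may hope that manipulations are hard to find. But for a single manipulator who knows all the other votes, they are easy to find under scoring rules, Copeland, maximin and voting trees (Bartholdi, Tovey, and Trick 1989; Conitzer, Sandholm, and Lang 2007).

Conitzer, Walsh, and Xia (2011) proposed to obtain hardness by withholding information. Their manipulator sees a partial order for each other voter, and she lies only if the lie cannot hurt her and might help. They proved that deciding whether such a lie exists is NP-hard for Borda, Copeland, maximin and voting trees, and concluded that a little hidden information protects these rules. Their reductions hide a constant number of comparisons in each vote, but they do so in polynomially many votes. The manipulator therefore faces exponentially many possible profiles.

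In this paper, we ask how far the hidden information can be reduced. We count the unknown pairs over the entire profile, and call this number $k$.

Earlier work suggests that small $k$ should be easy. The *possible winner* problem is fixed-parameter tractable in $k$ (Betzler, Hemmann, and Niedermeier 2009), since there are at most $2^k$ profiles to inspect. Its exact hardness thresholds are known for the number of unknown pairs *per vote* (Dey and Misra 2017). The weak, opportunistic and strong manipulation problems of Dey, Misra, and Narahari (2018) also have hardness results stated per vote. Elkind and Erdélyi (2012) showed that one manipulator can usually find a vote that elects a given alternative under several rules at once.

Two known results make Copeland hard with complete information by changing other parts of the model. One breaks ties at random (Obraztsova and Elkind 2011), and the other uses two manipulators (Faliszewski, Hemaspaandra, and Schnoor 2008). We have one manipulator and deterministic tie-breaking. We know of no earlier hardness result for dominating manipulation with bounded $k$ under a rule that is easy for $k=0$.

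Table 1 gives our results. Here $N$ is the number of alternatives plus the number of non-manipulators, $\alpha$ is the value of a pairwise tie, and ETH is the Exponential Time Hypothesis. The function $g$ is any nondecreasing unbounded function computable in time polynomial in $N$.

| Rule | In P | Hard |
|---|---|---|
| Copeland, $\alpha\in\{0,\frac12,1\}$ | $k\le1$ (Theorem 3) | NP-complete for $k=2$ (Theorem 1) |
| Copeland, other rational $\alpha\in[0,1]$ | $k=0$ (known) | NP-complete for $k=1$ (Theorem 2) |
| Voting trees | $k=O(1)$ (Theorem 5) | Not in P for $k\le g(N)$, under ETH (Corollary 2) |
| Borda, maximin | $k=O(\log N)$ (Theorem 7) | Not in P for $k\le g(N)\log N$, under ETH (Corollary 2) |

*Table 1: How many comparisons must be hidden in total to make dominating manipulation hard.*

Conitzer, Walsh, and Xia consider four other rules, which have no such threshold. STV and ranked pairs are hard already for $k=0$, and plurality and veto are easy for every $k$.

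The results for Copeland show that dominating manipulation has a source of hardness that possible winner problems lack. In our instances the manipulator can list all the possible profiles, of which there are two or four. The difficulty is that her one vote must elect different alternatives in different profiles.

## 2 Preliminaries

Let $\mathcal C$ be a set of $m$ alternatives. A *vote* is a linear order on $\mathcal C$. There are $n$ non-manipulators, and $N=m+n$. The manipulator has true preferences $V_M$ and knows a profile $P_{po}$ of $n$ partial orders. An *unknown pair* is a pair of alternatives that is incomparable in one of these orders. We let $k$ be the number of unknown pairs, summed over all $n$ orders. An *extension* of $P_{po}$ replaces each partial order by a linear order containing it.

We write $P+U$ for the profile $P$ with the vote $U$ added. The *margin* $D_P(x,y)$ is the number of votes in $P$ that rank $x$ above $y$, minus the number that rank $y$ above $x$. We omit $P$ when it is clear. We consider the following rules.

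- *Scoring rules:* Position $i$ in a vote is worth $s(i)$ points, where $s(1)\ge\dots\ge s(m)$ are integers computable in time polynomial in $m$. *Borda* has $s(i)=m-i$.
- *Copeland:* Fix a rational $\alpha\in[0,1]$. An alternative gets $1$ point for each positive margin and $\alpha$ points for each zero margin. The usual choice is $\alpha=1/2$.
- *Maximin:* The score of $x$ is its smallest margin against another alternative.
- *Voting trees:* The alternatives are the leaves of a binary tree, which is part of the input. Each internal node is won by the majority winner between the winners of its two children.

All ties are broken by a fixed order on $\mathcal C$. In reductions we name the alternatives so that this order is the one we want. We say that $x$ is *ahead of* $y$, and $y$ is *behind* $x$, if $x$ has a higher score, or has the same score and is favored by tie-breaking. Under the rules that use scores, the winner is the alternative ahead of all others.

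**Definition 1** (Conitzer, Walsh, and Xia 2011). A vote $U$ is *dominating* under the rule $r$ if $r(P+U)\succeq_{V_M}r(P+V_M)$ for every extension $P$, with strict preference for at least one. The DOMINATING MANIPULATION problem asks, given $P_{po}$ and $V_M$, whether a dominating vote exists.

There are at most $2^k$ extensions, so a given vote can be tested in time $2^kN^{O(1)}$. In particular, the problem is in NP for bounded $k$. When an algorithm *guesses* some data, it tries all possibilities and tests each vote that it produces. Wrong guesses therefore do no harm.

In a vote such as $[a\succ X\succ\text{Others}]$, sets are listed in an arbitrary fixed order. We write $V\setminus Z$ for the partial order obtained by deleting the pairs $Z$ from the vote $V$. The *reference extension* restores each such partial order to $V$.

Let $\mathrm{Up}(U,x)$ be the set of alternatives that $U$ ranks above $x$. A *monotone requirement* on $x$ is a polynomial-time testable condition on $\mathrm{Up}(U,x)$ that stays true when this set grows. Examples are "$y$ is ranked above $x$" and an upper bound on the Copeland or maximin score of $x$ in $P+U$. The next lemma is the greedy algorithm of Bartholdi, Tovey, and Trick (1989).

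**Lemma 1.** *Given polynomially many monotone requirements, we can find a vote satisfying them all in polynomial time, if one exists.*

**Proof.** Build the vote from the top, each time appending any alternative whose requirements are met by the set $Y$ already placed. If $U$ is a solution, then its highest alternative $x\notin Y$ has $\mathrm{Up}(U,x)\subseteq Y$. So we never get stuck. ∎

**Lemma 2** (McGarvey 1953). *Given a profile of $n_0$ votes and antisymmetric target margins with the parity of $n_0$, we can add votes to obtain these margins, in time polynomial in $m$, $n_0$ and the largest target.*

**Proof.** Let $O$ be an order on $\mathcal C\setminus\{x,y\}$. The votes $[x\succ y\succ O]$ and $[\mathrm{Rev}(O)\succ x\succ y]$, where $\mathrm{Rev}$ reverses an order, add $2$ to $D(x,y)$ and affect no other pair. ∎

We use three standard facts; see Cygan et al. (2015, Chapters 13 and 14) for the last two.

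1. VERTEX COVER is NP-complete (Karp 1972).
2. Under ETH, the independence number of a graph $(X,E)$ cannot be computed in time $2^{o(|X|+|E|)}$.
3. MULTICOLORED CLIQUE asks, given a graph $G$ whose vertices are divided into $\kappa$ independent classes, for a clique with one vertex from each class. It is W[1]-hard with parameter $\kappa$. Under ETH it has no $f(\kappa)|G|^{o(\kappa)}$ algorithm for any computable $f$.

## 3 Manipulation with One or Two Unknown Pairs

This section concerns Copeland. In both reductions the manipulator must give her compromise alternative $q$ exactly the right score. If the score is too high, then $q$ displaces her favorite in one extension. If it is too low, then $q$ fails to stop a worse alternative in another.

**Theorem 1.** *For every rational $\alpha\in[0,1]$, DOMINATING MANIPULATION is NP-complete for Copeland when $k=2$, even if both unknown pairs are in the same vote.*

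**Proof.** We are given a graph $(X,E)$ and an integer $1\le h<|X|$, and are asked whether there is a vertex cover with $h$ vertices.

**Alternatives:** Let $R=\{p,q,z,t,d\}\cup X\cup E$, $\rho=|R|$ and $S=2\rho+1$. The alternatives are $R$ and a set $F$ of $S$ *fillers*. The tie-breaking order begins with $p,q,z$.

**Manipulator's preferences:** Fix a set $X_0$ of $h+1$ vertices, and let
$$V_M=[p\succ X_0\succ q\succ z\succ X\setminus X_0\succ E\succ t\succ d\succ F].$$

**The profile:** The only incomplete vote is
$$[p\succ d\succ q\succ t\succ\text{Others}]\setminus\{(p,d),(q,t)\}.$$
We add one arbitrary vote, so that $n$ is even, and set the margins of the reference extension by Lemma 2. The following pairs are *special* and get margin $0$:

- $\{p,d\}$ and $\{q,t\}$;
- $\{q,v\}$ for each $v\in X$;
- $\{t,e\}$ and $\{e,v\}$ for each $e\in E$ and each endpoint $v$ of $e$.

All other pairs are *settled*. They get margin $\pm2$, so the manipulator cannot affect their result. Let $b(x)$ be the number of settled contests that $x$ wins. We arrange that
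$$b(z)=S,\quad b(p)=b(t)=S-1,\quad b(e)=S-2\ \ (e\in E),\quad b(q)=S-|X|+h.$$

To do so, orient the settled pairs within $R$ arbitrarily. Place the fillers on a cycle, and let each defeat the next $\rho$. Let the vertices and $d$ lose to all fillers. Let every other member of $R$ defeat as many fillers as its target requires and lose to the rest. This works for any integer targets in $[S-\rho,S]$. Fillers, vertices and $d$ then score at most $2\rho$, while $z$ always scores $S$. Hence they never win.

**Scores:** There are four extensions. Each of $D(p,d)$ and $D(q,t)$ is either $0$, in which case we call the pair *open*, or $-2$.

Fix an extension and a vote $U$. Let $j$ be the number of vertices that $U$ ranks above $q$. Let $\chi=1$ if $\{q,t\}$ is open and $q\succ_Ut$, and $\chi=0$ otherwise. Since $n+1$ is odd, there are no pairwise ties, and the scores are
$$
\begin{aligned}
p:&\quad S-1+\mathbf 1[\{p,d\}\text{ is open and }p\succ_Ud],\\
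q:&\quad S+h-j+\chi,\\
t:&\quad S-\chi+|\{e\in E:t\succ_Ue\}|,\\
e:&\quad S-2+\mathbf 1[e\succ_Ut]+|\{v\in e:e\succ_Uv\}|.
\end{aligned}
$$

Under $V_M$, the winner is $p$ if $\{p,d\}$ is open, $q$ if only $\{q,t\}$ is open, and $z$ if neither is. Among the alternatives that can win, the manipulator's three favorites are $p,q,z$, in this order. Moreover, $p$ cannot win unless $\{p,d\}$ is open. So $U$ is dominating if and only if it elects $p$ when $\{p,d\}$ is open and elects $q$ otherwise.

Suppose $K$ is a vertex cover with $h$ vertices. Let
$$U_K=[p\succ K\succ E\succ t\succ q\succ\text{Others}].$$
In every extension, $q$ scores exactly $S$ and nobody scores more. Also $p$ scores $S$ exactly when $\{p,d\}$ is open. Hence $U_K$ is dominating.

Conversely, let $U$ be dominating. When neither pair is open, $q$ wins, so it scores at least $S$ and $j\le h$. When both are open, $p$ wins, so nobody scores more than $S$. We apply this bound three times.

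- For $q$, it gives $j=h$ and $t\succ_Uq$.
- For $t$, it then shows that every edge is ranked above $t$.
- For an edge $e$, it then shows that an endpoint of $e$ is ranked above $e$.

Thus the $h$ vertices ranked above $q$ cover all edges. ∎

In the reductions given by Conitzer, Walsh, and Xia, the proposed manipulation is never worse than the truth. The manipulator could cast it without solving any hard problem. In Theorem 1, every dominating vote displays a vertex cover, which gives the following.

**Corollary 1.** *Unless P = NP, no polynomial-time algorithm finds a dominating vote for Copeland with $k=2$, even when one is promised to exist.*

When $n$ is odd, the manipulator can turn a pairwise win into a tie. The winner of that contest then loses $1-\alpha$ points and the loser gains $\alpha$. Faliszewski, Hemaspaandra, and Schnoor (2008) exploited unequal stakes of this kind for two manipulators. Here they can replace the second unknown pair.

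**Theorem 2.** *For every rational $\alpha\in(0,1)\setminus\{1/2\}$, DOMINATING MANIPULATION is NP-complete for Copeland when $k=1$.*

**Proof.** We modify the previous reduction. Let $\beta=\max(\alpha,1-\alpha)$ and $\gamma=1-\beta$, so that $0<\gamma<\beta$. Define
$$
\theta=\begin{cases}|X|-h+\alpha h&\text{if }\alpha<1/2,\\ \alpha(|X|-h+1)&\text{if }\alpha>1/2.\end{cases}
$$
Adding a disjoint edge to the graph and increasing $h$ by one preserves the answer. It increases both $h$ and $|X|-h$ by one. After a constant number of such steps, we may assume that $\theta$ is an integer.

**The profile:** We keep the alternatives, the tie-breaking order, $V_M$ and the special pairs. The only incomplete vote is now $[p\succ d\succ\text{Others}]\setminus\{(p,d)\}$, and $n$ is odd. Settled pairs get margin $\pm3$. The targets $b(x)$ are as before, except that $b(q)=S-\theta$. Again fillers, vertices and $d$ never win.

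Write $x\to y$ for $D(x,y)=1$. In such a contest the points are $(1,0)$ if the manipulator ranks $x$ above $y$, and $(\alpha,\alpha)$ otherwise. For each edge $e$, name its endpoints $u_e$ and $v_e$. The reference extension has $p\to d$, and $e\to t$ and $u_e\to e$ for every edge $e$. Its remaining special pairs are as follows.

- If $\alpha<1/2$: $e\to v_e$ for each edge $e$, $q\to v$ for each vertex $v$, and $t\to q$.
- If $\alpha>1/2$: $v_e\to e$ for each edge $e$, $v\to q$ for each vertex $v$, and $q\to t$.

The other extension differs only in having $d\to p$.

**Scores:** Fix a vote $U$ that ranks $j$ vertices above $q$.

(a) In the reference extension, $p$ scores at most $S$, with equality if $p\succ_Ud$. In the other extension it scores less than $S$.

(b) Each vertex ranked above $q$ costs it $\beta$ points, and $t$ costs it $\gamma$. If $j=h$ and $t\succ_Uq$, it collects $\theta$ points from special pairs. Its score in both extensions is therefore
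$$S+(h-j)\beta+\gamma\cdot\mathbf 1[q\succ_Ut].$$
As $0<\gamma<\beta$, this equals $S$ if and only if $j=h$ and $t\succ_Uq$.

(c) If all edges are ranked above $t$, then $t$ scores at most $S$. If $t$ is ranked above $q$ and above some edge, then it scores more than $S$. Indeed, it scores at least $S+\alpha$ when $\alpha<1/2$, and at least $S-1+2\alpha$ when $\alpha>1/2$.

(d) An edge ranked above $t$ scores $S-1$ plus its points against its endpoints. If it is ranked above both endpoints, these points total $1+\alpha$ when $\alpha<1/2$, and $2\alpha$ when $\alpha>1/2$. Otherwise they total at most $\max(1,2\alpha)$ and $\alpha$, respectively. So the edge scores more than $S$ exactly when it is ranked above both endpoints.

Under $V_M$, the score of $q$ is $S-\beta+\gamma<S$. So $p$ wins in the reference extension and $z$ wins in the other. By (a), a vote is dominating if and only if it elects $p$ in the former and $q$ in the latter. By (a)–(d), $U_K$ does this for every cover $K$ with $h$ vertices.

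Conversely, under a dominating vote, $q$ scores exactly $S$ and nobody scores more. By (b), (c) and (d), in turn, the vertices ranked above $q$ form a cover of size $h$. ∎

For the three remaining values of $\alpha$, one unknown pair is not enough.

**Theorem 3.** *For $\alpha\in\{0,1/2,1\}$, DOMINATING MANIPULATION is in P for Copeland when $k\le1$.*

**Proof.** The case $k=0$ is ordinary manipulation, so let $Z$ be the unknown pair. For a fixed vote, only the members of $Z$ can have different scores in the two extensions. Each differs by at most $1$, and if one goes up then the other does not.

For an extension $P$, let $\ell_P(x,y)\ge0$ be the number of points that $x$ loses by being ranked below $y$ rather than above it. The score of $x$ in $P+U$ is a constant minus $\sum_{y\in\mathrm{Up}(U,x)}\ell_P(x,y)$. All nonzero values of $\ell_P$ are equal: they are $1/2$ if $\alpha=1/2$ and $n$ is odd, and $1$ otherwise.

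Suppose $U$ is dominating. Name the extensions $P$ and $Q$ so that the winners $p=r(P+U)$ and $q=r(Q+U)$ satisfy $p\succeq_{V_M}q$. We guess $P,Q,p,q$. Call a vote *good* if it elects $p$ in $P$ and elects $p$ or $q$ in $Q$. Every good vote is dominating, so it suffices to find one. Note that moving $p$ up in a vote never lowers its score or raises another score.

**First attempt:** We look for a vote that ranks $p$ first and has two properties:

- in $P$, every other alternative is behind $p$;
- in $Q$, every alternative outside $\{p,q\}$ is behind $p$.

Ranking $p$ first fixes its scores, so these are monotone requirements and Lemma 1 applies. Any solution is good. Assume from now on that there is none. Then no vote at all has the two properties, because moving $p$ to the top preserves them. We draw three conclusions.

First, $q\ne p$ and $p\in Z$. If $q=p$, then $U$ has the two properties. If $q\neq p$ and $p\notin Z$, then $p$ has the same score in both extensions, so $q$ scores more in $Q$ than in $P$. No other alternative does so, and again $U$ has the two properties. Write $Z=\{p,d\}$, where possibly $d=q$.

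Second, we may assume that $U$ either ranks $q$ above $p$ or ranks $p$ first. If $p\succ_Uq$, move $p$ to the top. This leaves the scores of $q$ unchanged, so the vote remains good. It still elects $q$ in $Q$, since otherwise it would have the two properties.

Third, at most three alternatives $y\in\mathrm{Up}(U,p)$ have $\ell_P(p,y)>0$. Otherwise, moving $p$ to the top increases its lead over every rival in $P$ by at least $2$. Passing from $P$ to $Q$ reduces each lead by at most $2$. So $p$ would win in both extensions.

**Second attempt:** Let
$$L_p=\{y\neq p:\ell_P(p,y)>0\}\cup\{d,q\},\qquad L_q=\{y\notin\{p,q\}:\ell_P(q,y)>0\}.$$
We guess the set $Y=L_p\cap\mathrm{Up}(U,p)$, which has at most five members, and the number $j=|L_q\cap\mathrm{Up}(U,q)|$.

Only the pair $\{p,d\}$ distinguishes $P$ from $Q$. Hence $Y$ determines both scores of $p$ under $U$, and $Y$ and $j$ determine both scores of $q$. Call these four numbers the *target scores*. We impose the following requirements.

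1. The members of $Y$ are ranked above $p$, and those of $L_p\setminus Y$ are ranked below $p$. If $q\notin Y$, then $p$ is ranked first.
2. At least $j$ members of $L_q$ are ranked above $q$.
3. Every alternative outside $\{p,q\}$ is behind $p$ in $P$ and behind $q$ in $Q$, when $p$ and $q$ are given their target scores.

These requirements are monotone and $U$ satisfies them, so Lemma 1 finds a solution. In this solution, move $q$ up one position at a time, stopping as soon as exactly $j$ members of $L_q$ are above it.

During this process $q$ never passes $p$. Either $q$ is already above $p$, or $p$ is first, and then $q$ stops in second place at the latest. So $p$ and $q$ end with their target scores. Requirement 3 still holds, because the sets above the other alternatives have only grown. The resulting vote elects $p$ in $P$ and $q$ in $Q$. There are polynomially many guesses in all. ∎

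## 4 Manipulation with a Constant Number of Unknown Pairs

For voting trees, no fixed number of unknown pairs makes the problem hard. However, under ETH the degree of the polynomial must grow linearly with $k$.

**Theorem 4.** *For voting trees, DOMINATING MANIPULATION is W[1]-hard with parameter $k$. Under ETH it has no $f(k)N^{o(k)}$ algorithm for any computable $f$. Both statements hold even for complete binary trees.*

**Proof.** We reduce from MULTICOLORED CLIQUE with classes $X_1,\dots,X_\kappa$, where $\kappa\ge2$. Add one *spare* vertex to each class, and join the spare vertices to each other by spare edges. They have no other neighbors. Let $E_{ij}$ be the set of edges between $X_i$ and $X_j$, for $i<j$. Let $e^*$ be the spare edge in $E_{12}$.

**Alternatives and tree:** The alternatives are $w$, $x_0,\dots,x_\kappa$, the vertices and the edges. They form *blocks* in the following order:
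$$\{x_0\},\dots,\{x_\kappa\},\quad X_1,\dots,X_\kappa,\quad E_{12},\dots,E_{\kappa-1,\kappa},\quad\{w\}.$$
Each block has its own balanced subtree. The alternative $x_0$ starts as the *holder*. The holder meets the winners of the subsequent blocks in turn, and whoever wins a meeting is the new holder.

**Manipulator's preferences:** $V_M$ ranks $w$ first, $e^*$ second, then the other spare vertices and edges, and $x_0$ last.

**The profile:** For each $1\le i\le\kappa$, take two copies of $[x_0\succ x_i\succ\text{Others}]\setminus\{(x_0,x_i)\}$. Thus $k=2\kappa$. Use Lemma 2 to set the reference margins, with $n$ even. Margins within a block are $0$, so each block is won by the member that the manipulator ranks highest. Between blocks, the alternative from the earlier block wins by $2$, except that the later one wins by $2$ in these cases:

- each vertex in $X_i$ defeats $x_i$;
- each edge in $E_{ij}$ defeats the vertices of $X_i\cup X_j$ that are not its endpoints;
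- $e^*$ defeats $x_0$;
- $w$ defeats $x_0$ and all vertices.

Across the extensions, the margins $D(x_0,x_i)$ take the values $2,0,-2$ independently.

Call the holder after the first $\kappa$ meetings the *starter*. Whatever the manipulator votes, each of $x_0,\dots,x_\kappa$ is the starter in some extension. For $x_i$ with $i\ge1$, take $D(x_0,x_i)=-2$ and leave the other margins at $2$. For $x_0$, take the reference extension.

Fix a vote, and let $v_i$ and $e_{ij}$ be the winners of the blocks $X_i$ and $E_{ij}$. An edge that becomes the holder wins the election. There are two cases.

- The starter is $x_i$ with $i\ge1$. It is replaced by $v_i$. Then $w$ wins if and only if $v_i$ is an endpoint of every selected edge that has an endpoint in $X_i$.
- The starter is $x_0$. Then $e^*$ wins if $e_{12}=e^*$, and $w$ wins otherwise.

Consequently, $w$ wins in every extension if and only if each $e_{ij}$ joins $v_i$ to $v_j$ and $e_{12}\ne e^*$. The manipulator can achieve this if and only if the original graph has a multicolored clique.

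The truthful vote selects the spare clique. Since it ranks $x_0$ last, its starter is $x_0$ only in the reference extension. It therefore elects $e^*$ there and $w$ everywhere else. So a vote is dominating if and only if it elects $w$ in every extension.

The tree has depth $O(\kappa^2)+\log_2M$, where $M$ is the size of the largest block. To make it complete, replace each shallow leaf by a subtree containing that alternative and new ones. The new alternatives lose to all the old ones by $2$. Then $N\le2^{O(\kappa^2)}|G|^{O(1)}$ and $k=2\kappa$, which gives both claims. ∎

The matching algorithm extends the dynamic program of Conitzer, Sandholm, and Lang (2007).

**Theorem 5.** *For voting trees, DOMINATING MANIPULATION can be solved in time $f(k)N^{O(k)}$ for a computable $f$, when $k\geq1$.*

**Proof.** Consider a node $\nu$ and a linear order on the leaves below it. The *signature* of this order has two parts: the map $\phi$ sending each extension to the winner at $\nu$, and the restriction of the order to the image of $\phi$.

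Let $k_\nu$ count the unknown pairs with both members below $\nu$. We show by induction that the image has at most $\max(1,2k_\nu)$ members. This is clear if $k_\nu=0$. Otherwise, let the children have counts $k_1\le k_2$ and images $I_1,I_2$. If $k_1\ge1$ or $k_\nu>k_2$, then $|I_1|+|I_2|\le2k_\nu$.

In the remaining case, $I_1=\{z\}$ and no unknown pair crosses between the two subtrees. Each contest between $z$ and a member of $I_2$ then has the same result in all extensions. So either $z$ never wins at $\nu$, or some member of $I_2$ never does. The image has at most $|I_2|\le2k_\nu$ members.

It follows that each node has at most $m^{2k}(2k)^{2^k}$ signatures. We compute them from the leaves upward. For each pair of signatures of the children, try every interleaving of their two orders. Together with the two maps, the interleaving determines a signature at the parent.

Every signature at the parent arises in this way. Conversely, every interleaving is realizable. Take orders that realize the two child signatures. List the interleaving, inserting before each member its unlisted predecessors from its own order, and append whatever remains.

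Finally, compare the map of each signature at the root with the truthful winners. ∎

## 5 Manipulation with Logarithmically Many Unknown Pairs

For Borda and maximin, the optimal dependence on $k$ under ETH is $2^{\Theta(k)}$. The lower bound uses the sliding votes of Xia and Conitzer (2011), and follows the reduction for comparing two given Borda votes in Conitzer, Walsh, and Xia (2011). We must also rule out every other manipulation while keeping $k$ linear in the size of the graph.

**Theorem 6.** *Under ETH, DOMINATING MANIPULATION has no $2^{o(k)}N^{O(1)}$ algorithm for maximin or for Borda.*

**Proof.** Let $(X,E)$ be a nonempty graph with no isolated vertices and with independence number $\iota$. For each $1\le h\le|X|$, we build an instance with $k=O(|X|+|E|)$. Its answer is no if $\iota<h$, and yes if $\iota=h$. Then $\iota$ is the largest $h$ with answer yes, and the theorem follows.

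**Alternatives:** $\mathcal C=\{c,w,d\}\cup E$, with ties broken in the order $c,w,E,d$.

**Manipulator's preferences:** $V_M=[w\succ c\succ d\succ E]$. Let $U^*=[w\succ d\succ c\succ E]$.

**Vertex votes:** For each vertex $v$, with set of incident edges $E_v$, take
$$[w\succ E_v\succ d\succ\text{Others}]\setminus\big(\{w\}\times(E_v\cup\{d\})\big).$$
In an extension, $w$ slides down past an initial part of $E_v$, or past all of $E_v$ and $d$. Let $j$ be the number of vertex votes in which $w$ passes $d$. Let $i_e$ be the number of times that $w$ passes the edge $e$ in the whole profile. If every $i_e\le1$, then these $j$ vertices are independent, so $j\le\iota$.

**Maximin:** Let $L=2|X|+10$. Make $n$ even, and use Lemma 2 to set the reference margins
$$D(c,d)=D(e,w)=-L,\qquad D(w,d)=2h-L,\qquad D(d,e)=-2L\qquad(e\in E).$$
All other margins are $0$. Then $d$ never wins. The scores of $c$ and $w$ are their final margins against $d$, and the score of an edge is its final margin against $w$. With $S=1-L$, the scores under $V_M$ are
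$$c:\ S,\qquad w:\ S+2(h-j),\qquad e:\ S+2(i_e-1).$$

Another vote can change these only by lowering $c$, lowering $w$ or raising edges, each by $2$. Consider an extension with $j=h-1$ and every $i_e=2$. There $w$ ties with all edges and wins under $V_M$. Lowering $w$ or raising an edge makes it lose. So a dominating vote lowers $c$ and leaves $w$ and the edges alone, as $U^*$ does.

The vote $U^*$ matters only in extensions where $c$ wins under $V_M$. These are the extensions with $j\ge h$ and every $i_e\le1$. If $\iota<h$, there are none. If $\iota=h$, there are some, and all have $j=h$. In each of them $w$ ties with $c$, and $U^*$ elects $w$. So $U^*$ is dominating.

**Borda:** Add an *edge vote* $[w\succ e\succ\text{Others}]\setminus\{(w,e)\}$ for each edge $e$. Also add $|E|+h+1$ *reset votes*
$$[w\succ c\succ d\succ E]\setminus\{(w,d),(c,d)\}.$$

For $a\ne d$, the two votes $[a\succ d\succ O]$ and $[\mathrm{Rev}(O)\succ a\succ d]$ give $m$ points to $a$, $m-2$ to $d$, and $m-1$ to everyone else. With polynomially many such pairs we arrange that, for some $S$, the scores in the reference extension with $V_M$ are
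$$c:\ S,\qquad w:\ S+|E|+h,\qquad e:\ S-1.$$
By adding equally many further pairs for every $a\neq d$, we ensure that $d$ never wins.

Consider the extension in which $d$ rises to the top of every reset vote and nothing else moves. There $w$ ties with all edges and wins under $V_M$. Let $\delta_x$ be the change in the points of $x$ when a dominating vote replaces $V_M$. Since $w$ must still win, $\delta_e\le\delta_w\le0$ for every edge $e$. The edges occupy the last positions of $V_M$, so $\sum_e\delta_e\ge0$. All these changes are therefore zero, and the vote must be $U^*$.

Again $U^*$ matters only where $c$ wins under $V_M$. Suppose that $c$ wins and that $d$ passes $c$ in some reset vote. Then $c$ scores at most $S-1$, so every $i_e=0$, and hence $j=0$. But then $w$ loses no more points than $c$ does and stays ahead of it, a contradiction.

Thus $c$ wins exactly when no reset vote moves, every $i_e\le1$, and
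$$\sum_e i_e+j\ge|E|+h.$$
This is impossible if $\iota<h$. If $\iota=h$, it is achieved by sliding $w$ past $d$ in the votes of a maximum independent set, and using edge votes for the remaining edges. Whenever it is achieved, equality holds. Then $w$ ties with $c$, and $U^*$ elects $w$. So $U^*$ is dominating. ∎

**Theorem 7.** *For maximin and for Borda, DOMINATING MANIPULATION can be solved in time $2^{O(k)}N^{O(1)}$.*

**Proof.** Let $A$ be the set of alternatives that occur in unknown pairs, so $|A|\le2k$. We assign to each vote a *record* that determines the winner in every extension. There will be $2^{O(k)}N^{O(1)}$ possible records. For each we can find a vote with that record in polynomial time, if there is one. It then suffices to test these votes.

**Maximin:** Let $H$ be the set of pairs that are unknown in some vote. For each $x$, let $\mu_x$ be its smallest margin over the pairs outside $H$. Let $M_x$ be the set of opponents attaining it. If there are no such pairs, put $\mu_x=\infty$ and $M_x=\emptyset$.

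Call $x$ *high* if the manipulator ranks it above all of $M_x$, and *low* otherwise. All margins have the same parity. So her vote changes this minimum to $\mu_x+1$ if $x$ is high, and to $\mu_x-1$ if $x$ is low. For $x\notin A$, this is the score of $x$ in every extension. The record consists of:

- her order on each pair in $H$;
- the alternative $b\notin A$ that is ahead of all others outside $A$, if $A\ne\mathcal C$;
- for each member of $A\cup\{b\}$, whether it is high or low.

This determines all winners, and there are at most $2m\cdot8^k$ records. Having a given record is a conjunction of monotone requirements. Pair orders and being high say that certain alternatives are above others. Being low says that $\mathrm{Up}(U,x)$ meets $M_x$. Being behind $b$ is an upper bound on a score. So Lemma 1 applies.

**Borda:** Let $k_x$ count the unknown pairs containing $x$. Let $l_x$ be the least score of $x$ over all extensions. Its score in any extension lies in $[l_x,l_x+k_x]$.

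For a vote giving $u_x$ points to each $x$, let $T=\max_x(l_x+u_x)$. The winner always scores at least $T$. The record consists of:

- the number $T$;
- for each $x\in A$, the value $T-l_x-u_x$ if it is at most $k_x$, and the symbol "out" otherwise;
- the first alternative $x\notin A$ in the tie-breaking order with $l_x+u_x=T$, if there is one.

An alternative marked "out" never wins, so the record determines all winners. There are polynomially many choices for the first and third items. For the second there are at most $\prod_{x\in A}(k_x+2)\le3^{2k}$. A record must show some alternative attaining $T$. Given this, it only restricts each alternative to an explicit set of positions, so we find a vote by bipartite matching. ∎

We can now complete Table 1.

**Corollary 2.** *Let $g$ be nondecreasing, unbounded, and computable in time polynomial in $N$. Under ETH, DOMINATING MANIPULATION is not in P for voting trees when restricted to $k\le g(N)$. It is not in P for Borda or maximin when restricted to $k\le g(N)\log N$.*

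**Proof.** Adding a vote and its reverse changes neither $k$ nor any winner under these rules. Add such pairs until the restriction holds. In the first case, the number of added votes is bounded by a computable function of $k$. In the second case, it is $2^{o(k)}$. A polynomial-time algorithm would contradict Theorem 4 or Theorem 6. ∎

Finally, we show that the behavior of Copeland and voting trees does not occur for any scoring rule.

**Theorem 8.** *For every scoring rule, DOMINATING MANIPULATION can be solved in time $(k+2)^{O(k)}N^{O(1)}$.*

**Proof.** Let $A$ be as above. An alternative outside $A$ has the same score in all extensions. Suppose $U$ is dominating. Let $b\notin A$ be ahead of all others outside $A$ under $U$, and let $B=A\cup\{b\}$. If $A=\mathcal C$, let $B=A$.

We guess $b$, the order of $U$ on $B$, and an extension $P^*$ in which $U$ does strictly better than $V_M$. For each extension $P$, let $T_P$ contain the members of $B$ that the manipulator likes at least as much as $r(P+V_M)$. For $P=P^*$ we require strictly more. We seek positions $\pi:B\to\{1,\dots,m\}$ in her vote such that each $y\in B$ meets two conditions:

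1. $\pi(y)>\pi(x)$ whenever $x$ precedes $y$ in the guessed order.
2. For every $P$ with $y\notin T_P$, some member of $T_P$ is ahead of $y$ in $P$.

The positions $\pi_U$ used by $U$ are a solution. Start with $\pi\equiv1$. While some $y$ violates a condition, increase $\pi(y)$ by one, abandoning the guess if it exceeds $m$. If $\pi\le\pi_U$ and $\pi(y)=\pi_U(y)$, then $y$ violates no condition. Hence $\pi\le\pi_U$ throughout, and we reach a solution within $m|B|$ steps.

Since $\pi\le\pi_U$, for every $i$ the $i$th position left free by $\pi$ is no higher than the $i$th position left free by $\pi_U$. If we filled the free positions in the order given by $U$, no alternative outside $B$ would gain points, and $b$ would lose none. So the free positions can be filled with every alternative outside $B$ behind $b$. Bipartite matching finds such a filling.

The resulting vote elects a member of $T_P$ in every extension $P$, so it is dominating. There are at most $m(2k+1)!\,2^k$ guesses, each taking time $2^kN^{O(1)}$. ∎

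## 6 Future Work

Four rules that are all NP-hard with a constant number of unknown pairs per vote need very different total amounts of secrecy. Our hardness results are worst-case, and the Copeland instances use many fully known votes. We do not know whether two unknown pairs still suffice when the number of voters is also constant. It is also open whether Theorem 8 can be improved to $2^{O(k)}N^{O(1)}$ for every scoring rule. More generally, one would like a criterion that identifies the rules for which a bounded number of hidden comparisons turns an easy manipulation problem into a hard one.
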